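# Proximal Minimization with D-Functions: A Convergence Proof by Tangent Planes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the Censor–Zenios theorem on the convergence of proximal minimization with D-functions for convex programs. Over the solution set, the tangent planes of the auxiliary function at the iterates rise to an affine limit. This limit touches the auxiliary function at every accumulation point, and strict convexity allows only one point of contact. All hypotheses are taken from the original theorem: the auxiliary function is differentiable on its zone and strictly convex on the closure; the iterates stay in the zone, whose closure contains a solution; the parameters are bounded away from zero; and $D_f(x,\cdot)$ has bounded level sets and tends to zero at $x$. The other original hypotheses are not used.

**Key Words.** Proximal minimization, Bregman functions, D-functions, tangent planes, convergence of iterates.

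## 1. Introduction

Consider the convex program

$$\min\ F(x), \qquad \text{s.t. } x\in X, \tag{1}$$

in which $F:\mathbb R^n\to\mathbb R$ is convex and $X\subseteq\mathbb R^n$ is nonempty, closed, and convex. The proximal method of Martinet (Ref. 1) and Rockafellar (Ref. 2) repeatedly minimizes $F$ plus a multiple of the squared distance to the current iterate. Censor and Zenios (Ref. 3) used instead the function $D_f$ of Bregman (Ref. 4), which measures the height of a strictly convex function $f$ above one of its tangent planes. Their main theorem (Ref. 3, Proposition 3.6) states that, under the assumptions discussed in Section 2, the iterates converge to a solution of (1).

The simplest earlier proof known to us is that of Chen and Teboulle (Ref. 5), which has become the standard one; see Refs. 6–8 for later accounts and adaptations. Part of it serves to estimate the rate of convergence. When that part is removed, three tools remain:

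- (i) the subgradient optimality condition for the constrained subproblem;
- (ii) the three-point identity for $D_f$, which turns that condition into an inequality between D-functions;
- (iii) the principle that $D_f(z,y^k)\to0$ forces $y^k\to z$, which gives convergence of the whole sequence.

Principle (iii) is either postulated or proved separately from the continuity and strict convexity of $f$. For such proofs, see Kiwiel (Ref. 9, Lemma 2.16), Solodov and Svaiter (Ref. 10), and Ref. 11.

The proof in this paper uses none of (i)–(iii). It follows the tangent planes of $f$ at the iterates and rests on two facts about functions that touch $f$ from below. First, a concave function that touches $f$ at a point of differentiability lies below the tangent plane there. This takes one line to prove, and it shows that over the solution set each tangent plane lies above the previous one. Second, an affine function can touch a strictly convex function from below only once. Applied to the limit of the tangent planes, this gives convergence. No separation theorem is involved, and $f$ need not be continuous on the boundary of its zone.

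Our contribution is this arrangement of the argument, and its ingredients have precedents. When rewritten in terms of $D_f$, our comparison of successive tangent planes is the basic inequality of Ref. 5. That inequality also appears, for optimal points, as (41) of Ref. 3, where it is likewise reached through a difference quotient. Measuring progress from the optimal value of the subproblem is the viewpoint of Byrne (Ref. 12). The picture of a proximal step as a concave function touching a convex one is familiar in the quadratic case (Ref. 13), although the function touched there is $F$, while here it is $f$. Identifying a limit as the unique minimizer of a limiting distance is an idea from fixed-point theory; see Opial (Ref. 14) and Edelstein (Ref. 15).

Other work extends the scope of the algorithm. Eckstein (Ref. 16) treats monotone operators. Chen, Fan, and So (Ref. 17) treat nonconvex objectives with separable auxiliary functions, by means of inequalities of Kurdyka–Łojasiewicz type. We do not consider those settings.

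## 2. The PMD Algorithm and Its Assumptions

Let $S\subseteq\mathbb R^n$ be nonempty, open, and convex. Let $f$ be real-valued and strictly convex on the closure $\bar S$, and differentiable on $S$. We call $f$ the auxiliary function and $S$ its zone. Put

$$D_f(x,y)=f(x)-f(y)-\langle\nabla f(y),x-y\rangle,\qquad x\in\bar S,\ y\in S. \tag{2}$$

A convex function lies above its tangent planes, so $D_f\ge0$.

**Assumption B1.** For all $x\in\bar S$ and $\alpha\in\mathbb R$, the set $\{y\in S\mid D_f(x,y)\le\alpha\}$ is bounded.

**Assumption B2.** Whenever a sequence $\{y^k\}\subseteq S$ converges to a point $z$, we have $D_f(z,y^k)\to0$.

Fix parameters $c(t)$, $t=0,1,2,\ldots$, such that

$$c(t)>0,\qquad \liminf_{t\to\infty}c(t)>0. \tag{3}$$

The algorithm of Ref. 3, called PMD there, runs as follows.

**Initialization.** Choose any $x(0)\in S$.

**Iterative Step.**

$$x(t+1)=\arg\min_{x\in X\cap\bar S}\{F(x)+[1/c(t)]D_f(x,x(t))\}. \tag{4}$$

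**Assumption B3.** The recursion (4) produces a sequence all of whose terms belong to $S$.

These hypotheses are contained in those of Ref. 3. Assumption B1 is one half of Assumption A1 of that paper, and B2 and B3 are its A2 and A5. We omit the other half of A1, Assumption A3 [a form of principle (iii)], and Assumption A4 (joint convexity of $D_f$). We also omit second derivatives and the continuity of $f$ on $\bar S$. Proposition 3.2 below therefore contains the theorem of Ref. 3 in full, including the case in which all solutions lie on the boundary of $S$.

## 3. Convergence Analysis by Tangent Planes

Proposition 3.1 is the fact about concave functions announced in Section 1, and Proposition 3.2 is the convergence theorem. The two remarks that follow are not needed for the proof. Throughout, $X^*$ is the set of minimizers of $F$ over $X$.

**Proposition 3.1.** Let $C\subseteq\bar S$ be convex, and let $y\in C\cap S$. If $g:C\to\mathbb R$ is concave, $g\le f$ on $C$, and $g(y)=f(y)$, then

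$$g(x)\le f(y)+\langle\nabla f(y),x-y\rangle,\qquad\forall x\in C.$$

**Proof.** For $x\in C$ and $0<s\le1$,

$$g(x)-g(y)\le\frac{g(y+s(x-y))-g(y)}{s}\le\frac{f(y+s(x-y))-f(y)}{s}.$$

Let $s\to0$. □

**Proposition 3.2.** Let $f$ be as in Section 2, let (3) and Assumptions B1–B3 hold, and suppose that $X^*\cap\bar S\ne\emptyset$. Then the sequence $\{x(t)\}$ defined by (4) converges to a point of $X^*$.

**Proof.** Subtract a constant from $F$ so that its minimum over $X$ is zero. Put $C=X\cap\bar S$ and $Z=X^*\cap\bar S$. Both sets are convex, and $Z$ is the set of zeros of $F$ in $C$. Let

$$\ell_t=f-D_f(\cdot,x(t))$$

be the tangent plane of $f$ at $x(t)$. It is affine, and $\ell_t\le f$.

*Step 1. The tangent planes rise over $Z$.* By (4), the function $c(t)F+f-\ell_t$ attains its minimum over $C$ at $x(t+1)$. The minimum value $m_t$ satisfies

$$m_t\ge c(t)F(x(t+1))\ge0. \tag{5}$$

By the definition of $m_t$, the concave function $g_t=\ell_t+m_t-c(t)F$ is at most $f$ on $C$, with equality at $x(t+1)$. Proposition 3.1 gives $g_t\le\ell_{t+1}$ on $C$. Since $F$ vanishes on $Z$,

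$$\ell_t+m_t\le\ell_{t+1}\le f\qquad\text{on } Z. \tag{6}$$

Hence, on the nonempty set $Z$, the $\ell_t$ increase pointwise to an affine function $\ell\le f$, and $m_t\to0$. By (3) and (5), $F(x(t))\to0$.

*Step 2. Their limit touches $f$ only once.* For any $x^*\in Z$, (6) gives $D_f(x^*,x(t))\le D_f(x^*,x(0))$, so $\{x(t)\}$ is bounded by Assumption B1. Let $z=\lim_k x(t_k)$ be an accumulation point. Since $C$ is closed, $F$ is continuous, and $F(x(t))\to0$, we have $z\in Z$. By Assumption B2,

$$f(z)-\ell(z)=\lim_{k\to\infty}D_f(z,x(t_k))=0.$$

Thus $z$ minimizes the nonnegative function $f-\ell$ over $Z$. This function is strictly convex, so its minimizer is unique. The bounded sequence $\{x(t)\}$ therefore has $z$ as its only accumulation point, and converges to it. □

**Remark 3.1.** In terms of $D_f$, the relation $g_t\le\ell_{t+1}$ on $C$ reads

$$c(t)[F(x(t+1))-F(x)]\le D_f(x,x(t))-D_f(x,x(t+1))-D_f(x(t+1),x(t)).$$

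This is the inequality of Refs. 3 and 5 mentioned in Section 1.

**Remark 3.2.** The same argument recovers the rate estimate and the weaker condition on the parameters found in Ref. 5. Keep the notation and hypotheses above, but in place of (3) require only $c(t)>0$. For $t\ge1$, the point $x(t)$ belongs to $C$, so $m_t\le c(t)F(x(t))$. With (5), this shows that $F(x(t))$ is nonincreasing for $t\ge1$. Summing (6) then gives

$$F(x(T))\sum_{t=0}^{T-1}c(t)\le\sum_{t=0}^{T-1}m_t\le D_f(x^*,x(0)),\qquad x^*\in Z,\ T\ge1.$$

The lower limit in (3) was used only to obtain $F(x(t))\to0$. Proposition 3.2 therefore holds for all positive parameters with $\sum_t c(t)=\infty$.

## 4. Quadratic Case, Entropy Case, and Linear Programming

We check the assumptions for the two auxiliary functions considered in Ref. 3. We suppose throughout that (3) holds and that $X^*\cap\bar S\neq\emptyset$. In both cases, $D_f(x,y)$ is continuous in $x$ and tends to infinity with $\|x\|$. Since $F$ is bounded below on $X$, the minimum in (4) is attained, and the minimizer is unique by strict convexity.

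For $f(x)=(1/2)\|x\|^2$ and $S=\mathbb R^n$, we have $D_f(x,y)=(1/2)\|x-y\|^2$. Assumptions B1–B3 are immediate, and Proposition 3.2 gives the convergence of the classical proximal method.

Next, let $f(x)=\sum_j x_j\log x_j$, with $0\log0=0$, and let $S$ be the open positive orthant. Then

$$D_f(x,y)=\sum_{j=1}^n\,[x_j\log(x_j/y_j)-x_j+y_j].$$

Each summand is nonnegative and tends to infinity with $y_j$, which gives B1. If $y^k\to z$, then the $j$th summand of $D_f(z,y^k)$ tends to zero by continuity when $z_j>0$, and it equals $y_j^k\to0$ when $z_j=0$. This gives B2.

Assumption B3 holds provided that $X$ contains a point $u\in S$. Indeed, suppose that the minimizer $p$ in (4) had a zero coordinate. As $s\to0^+$, the quotient $[f(p+s(u-p))-f(p)]/s$ would tend to $-\infty$. The corresponding quotient of the convex function $c(t)F-\ell_t$ is bounded above. A small move from $p$ toward $u$ would thus lower the objective in (4), which is impossible.

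Finally, apply the entropy algorithm to a linear program. Let $F$ be linear and $X=\{x\ge0\mid Ax=b\}$, with $X\cap S\ne\emptyset$, so that $C=X$ and $Z=X^*$. The function $\ell_{t+1}-g_t$ of Step 1 is now affine. It is nonnegative on $X$ and vanishes at the relative interior point $x(t+1)$, so it vanishes on all of $X$. Hence $\ell_{t+1}=\ell_t+m_t$ on $X^*$, and on that set $f-\ell$ differs from $D_f(\cdot,x(0))$ by a constant. Step 2 then identifies the limit:

$$\lim_{t\to\infty}x(t)=\arg\min_{x\in X^*}D_f(x,x(0)).$$

This description of the limit is known from the theory of central paths; see Ref. 18.
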